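# The Cost of Pivot Shifting for Multiclass Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifting turns a binary class of VC dimension $d$ into a class of vectors with at most $d$ nonzero entries. Hanneke, Moran, and Zhang [2024] proposed pivot shifting as a multiclass substitute, and asked whether one such step can always preserve the Daniely-Shalev-Shwartz (DS) dimension. We ask what the whole process costs: once every coordinate has been shifted, how many of its labels must a concept keep? For classes of DS dimension $d\ge2$ on $n$ points, shifted in an order that is not known in advance, we prove that the worst-case answer is $\Theta(d\log(en/d))$. If the order may be chosen freely, the answer is still unbounded at $d=2$. We also settle the one-step question. The answer is positive for $d=1$ and negative for every $d\ge2$, where exactly $\binom{n-1}{d}$ pivots are needed in place of one. Finally, we show that the entire loss disappears if some edges may be left unshifted.

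## 1 Introduction

In multiclass learning, a concept assigns to each point a label from a possibly very large set $\mathcal Y$. A concept class is PAC learnable exactly when its DS dimension is finite [Daniely and Shalev-Shwartz, 2014, Brukhim et al., 2022]. For two labels this is the VC dimension. Its two basic combinatorial consequences are Sauer's lemma and the density bound for one-inclusion graphs. Both can be proved one coordinate at a time, by induction [Sauer, 1972, Haussler et al., 1994] or by shifting [Haussler, 1995]. With more labels, ordinary shifting can raise the DS dimension [Brukhim et al., 2022, Example 19]. Hanneke et al. [2024] therefore introduced a gentler operation, *pivot shifting*, which changes only one label in each edge. Their Open Question 2 asks whether some pivot shifting always keeps the DS dimension from rising.

Both consequences have since been established for the DS dimension. Hanneke et al. [2026] proved the sharp Sauer inequality, and Pabbaraju [2026] proved the density bound and with it the optimal sample complexity. However, both proofs use the polynomial method and leave pivot shifting unexplained. Hanneke et al. [2026] ask for a combinatorial proof of their inequality, and a positive answer to Open Question 2 would supply one. To our knowledge that question has remained open, and the effect of repeated pivot shifting has not been studied.

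In this paper, we ask how much is lost when *every* coordinate is pivot shifted. The process has a simple description. We pass once through a labeled sample, predict each label from the other labels still stored, and erase it if the prediction is right. Every step is reversible, and the cost is the number of labels that remain. For binary classes the cost never exceeds the VC dimension. For multiclass classes, a loss in a single step would be harmless if the total cost were still bounded by a function of the DS dimension. We show that it is not. We determine the worst-case cost up to a constant factor when the order of the coordinates is unknown, and prove that no choice of order makes it bounded.

We also locate the source of the loss. Different $d$-sets of coordinates can demand different pivots in the same edge, and we determine exactly how many pivots are needed to satisfy them all. A variant that may skip edges loses nothing.

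Throughout, a *class* is a finite set $V\subseteq\mathcal Y^I$, where $I$ is a finite set of coordinates. We write $[n]=\{1,\dots,n\}$, $V|_T$ for the projection of $V$ to $T\subseteq I$, and $V_{-i}=V|_{I\setminus\{i\}}$.

**Outline** Section 1.1 gives the definitions and Section 1.2 summarizes the results. Section 2 treats a single step. Sections 3 and 4 treat unknown and chosen orders. Section 5 presents the lossless variant. All proofs are in the appendices.

### 1.1 Pivot shifting

Two vectors are *$i$-neighbors* if they differ exactly at coordinate $i$.

**Definition 1.1** (DS dimension). A nonempty finite set $P\subseteq\mathcal Y^T$ is a **pseudo-cube** if each of its vectors has an $i$-neighbor in $P$ for every $i\in T$. The **DS dimension** $\dim(V)$ is the largest $|T|$ such that $V|_T$ contains a pseudo-cube. We put $\dim(\varnothing)=-1$.

Fix a coordinate $i$. For $w\in V_{-i}$, let $L_w=\{y:(w,y)\in V\}$. The set $\{w\}\times L_w$ is an *edge* in direction $i$. Let $\star$ be a new label, called the pivot.

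**Definition 1.2** (Selector and pivot shifting). A **$p$-selector** at $i$ assigns to each $w\in V_{-i}$ a nonempty set $\gamma(w)\subseteq L_w$ of at most $p$ labels. Its **residual slices** are
$$R_y=\{w\in V_{-i}: y\in L_w\setminus\gamma(w)\},\qquad y\in\mathcal Y.$$
A **selector** is a $1$-selector. Its **pivot shifting** replaces the selected label of each edge by $\star$, giving
$$V^\gamma=(V_{-i}\times\{\star\})\cup\bigcup_y (R_y\times\{y\}).\tag{1}$$

Hanneke et al. [2024, Definition 3.7] also allow the pivot to be a label $a$ that is already in use. This is the special case in which $a$ is selected whenever $a\in L_w$, with $\star$ renamed $a$.

**Lemma 1.3.** *For nonempty $V$ and every selector, $\dim(V^\gamma)=\max\{\dim(V_{-i}),\,1+\max_y\dim(R_y)\}$.*

Open Question 2 thus asks for a selector whose residual slices all have smaller dimension than $V$. Since $|V|=|V_{-i}|+\sum_y|R_y|$, this is also what the usual induction for Sauer's lemma needs.

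A **sweep** applies one pivot shifting at each coordinate in turn. Its **depth** is the largest number of entries other than $\star$ in a vector of the final class.

**Definition 1.4** (Pivot dimension). Put $\mathrm{pd}_p(\varnothing)=-1$. For nonempty $V$, put $\mathrm{pd}_p(V)=0$ if $I=\varnothing$, and otherwise
$$\mathrm{pd}_p(V)=\max_{i\in I}\ \min_{\gamma}\ \max\Big\{\mathrm{pd}_p(V_{-i}),\ 1+\max_y\mathrm{pd}_p(R_y)\Big\},\tag{2}$$
where $\gamma$ ranges over the $p$-selectors at $i$. The **pivot dimension** is $\mathrm{pd}=\mathrm{pd}_1$. For a linear order $<$ on $I$, define $\mathrm{pd}^<$ by the same recursion with $p=1$ and with $i$ always the last coordinate.

After a shifting at $i$, every edge in another direction lies within one of the parts in (1), so the parts can be shifted independently. Hence $\mathrm{pd}^<(V)$ is the least depth of a sweep from the last coordinate to the first. Likewise, $\mathrm{pd}(V)$ is the least depth that can be guaranteed when an opponent names the coordinates one at a time.

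A positive answer to Open Question 2 would give $\mathrm{pd}\le\dim$. The classical argument gives only a bound by the graph dimension, which drops in every residual slice because each $w\in R_y$ extends both by $y$ and by another label. That bound is $O(\dim(V)\log|\mathcal Y|)$ [Ben-David et al., 1995], and it says nothing when there are many labels.

### 1.2 Main results

Our main result determines the cost of a sweep in an unknown order.

**Theorem 1.5** (Summary of Theorems 3.1 and 3.4). *Let $n\ge d\ge2$ and $p\ge1$. Over classes of DS dimension at most $d$ on $n$ coordinates, the maximum of $\mathrm{pd}_p$ is*
$$\Theta\left(d+\frac{d\log(n/d)}{\log(p+1)}\right),$$
*with universal constants. In particular, the maximum pivot dimension is $\Theta(d\log(en/d))$.*

Choosing the order does not restore a bound in terms of $d$.

**Theorem 1.6** (Restatement of Theorem 4.1). *For every $r$, there is a class of DS dimension at most $2$ on which every sweep, in every order, has depth at least $r$.*

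The remaining results concern a single step and the lossless variant.

**Proposition 1.7** (Informal summary of Sections 2 and 5). *Open Question 2 of Hanneke et al. [2024] has a positive answer for $d=1$, and a negative answer for all $d\ge2$ and $n\ge d+2$. If edges may be left unshifted, then depth $d$ is attainable in every order.*

## 2 Shifting one coordinate

For $n>d\ge1$, let $p^*(n,d)$ be the least $p$ with the following property. Every class $V\subseteq\mathcal Y^{[n]}$ with $\dim(V)\le d$ has a $p$-selector at $n$ whose residual slices all have DS dimension at most $d-1$.

**Theorem 2.1.** *We have $p^*(n,1)=1$, and $p^*(n,d)=\binom{n-1}{d}$ for every $d\ge2$.*

The proof is in Appendix B. Each $d$-set $T\subseteq[n-1]$ has a selector that destroys all residual pseudo-cubes on $T$. For $d\ge2$, we build a class in which these selectors cannot be combined. For $d=1$ they can, by an acyclicity argument in the spirit of Hanneke et al. [2024, Proposition 3.3]. The case $d=1$ of the Sauer inequality also has a combinatorial proof, due to Amiel [see Hanneke et al., 2026].

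**Corollary 2.2.** *If $\dim(V)\le1$, then $\mathrm{pd}(V)\le1$. For all $d\ge2$ and $n\ge d+2$, there is a class $V\subseteq\mathcal Y^{[n]}$ with $\dim(V)=d$ such that $\dim(V^\gamma)=d+1$ for every selector $\gamma$ at $n$.*

**Remark 2.3.** The average out-degree of the one-inclusion graph is
$$\mathsf{avgoutdeg}(V)=\sum_{j\in I}\big(1-|V_{-j}|/|V|\big).\tag{3}$$
Lemma 3.8 of Hanneke et al. [2024] states that no pivot shifting decreases it. This needs a restriction on the selector: for $V=\{1,2\}^2$, selecting $(1,1)$ and $(2,2)$ lowers it from $1$ to $3/4$.

The statement does hold for **ordered** selectors, which pick the least label of each edge under a linear order on $\mathcal Y$. Indeed, fix $j\ne i$ and the labels outside $\{i,j\}$. The set of labels occurring at $i$ gains $\star$ and loses its least element, so $|V_{-j}|$ does not grow. We do not use that lemma. The lower bounds in Theorems 1.5 and 1.6 hold for all selectors, so they apply under any such restriction.

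## 3 Shifting in an unknown order

### 3.1 Upper bound

**Theorem 3.1.** *If $V$ has $n\ge d\ge1$ coordinates and $\dim(V)\le d$, then $\mathrm{pd}_p(V)\le d+d\log_{p+1}(en/d)$.*

Halving the cardinality of the class would give a bound that depends on $|\mathcal Y|$. Instead, we attach to each vector a weight that is bounded in terms of $n$, $d$, and $p$ alone. For $T\subseteq I$, let $Z_T(V)$ be the space of real functions on $\mathcal Y^T$ that are supported on $V|_T$ and sum to zero along every axis-parallel line. For nonempty $V$, this gives $Z_\varnothing(V)=\mathbb R$.

**Definition 3.2** (Marking and load). A **marking** of a nonempty class $V$ is a family of sets $F_T\subseteq V|_T$, one for each $T\subseteq I$, such that no nonzero member of $Z_T(V)$ vanishes on $F_T$. The **load** of $h\in V$ is
$$\sum_{T:\ h|_T\in F_T}(p+1)^{|T|}.$$
Let $\Lambda(V)$ be the minimum, over all markings, of the maximum load.

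**Lemma 3.3.** *For every coordinate $i$, we have $\Lambda(V_{-i})\le\Lambda(V)$. Moreover, there is a $p$-selector at $i$ such that $\Lambda(R_y)\le\Lambda(V)/(p+1)$ for every nonempty $R_y$.*

The proofs are in Appendix C. The main point is that a mark shared by all vectors of an edge needs to be inherited by only one slice. We then select the labels that inherit the most. This resembles the vote by numbers of shattered sets that Alon et al. [2021] use for binary partial classes. Here the vote is taken separately in each edge, and linear algebra decides which label receives each vote.

### 3.2 Lower bound

**Theorem 3.4.** *For $n\ge d\ge2$ and $p\ge1$, there is a class $V$ on $n$ coordinates with $\dim(V)\le d$ and*
$$\mathrm{pd}_p(V)\ge\tfrac12\lfloor d/2\rfloor\big(1+\lfloor\log_{4p}(n/d)\rfloor\big).$$

The class is a product of iterated grids. Put $M=4p$.

**Definition 3.5** (Iterated grid). Let $U_0$ consist of the empty vector, on $I_0=\varnothing$. For $r\ge1$, let $I_r=([M]\times I_{r-1})\cup\{t\}$. The class $U_r$ has one vector for each $u=(u_1,\dots,u_M)\in U_{r-1}^M$ and each $c\in[M]$. Its label at $(j,a)$ is $(u_j(a),u_{-j})$, and its label at $t$ is $(c,u_{-c})$. Here $u_{-j}$ denotes $u$ with its $j$th component omitted.

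The label at $t$ names one of the $M$ axis-parallel lines through $u$, and every line is a copy of $U_{r-1}$. Lines in different directions carry their pseudo-cubes on different coordinates, which keeps the DS dimension small.

**Lemma 3.6.** *For every $r$, $\dim(U_r)\le2$.*

**Lemma 3.7.** *If $F$ contains a fraction $\alpha>0$ of $U_{r_1}\times\dots\times U_{r_m}$, then $\mathrm{pd}_p(F)\ge\frac12(r_1+\dots+r_m+\log_2\alpha)$.*

For $p=1$, the class $U_r$ has at most $4^{4^r}$ vectors. So with $k$ labels and $d\ge2$, the largest pivot dimension lies between $\Omega(d\log\log k)$ and $O(d\log k)$.

**Open Question A.** *Is $\mathrm{pd}(V)=O(\dim(V)\log\log k)$ for classes with $k\ge4$ labels?*

## 4 Shifting in a chosen order

In Lemma 3.7, the opponent decides which block of coordinates comes last only after seeing the selector. If the order is known, the selector can remove exactly the lines that matter. A different construction is therefore needed.

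**Theorem 4.1.** *For every $r$, there is a class $V$ with $\dim(V)\le2$ such that $\mathrm{pd}^<(V)\ge r$ for every linear order $<$ on its coordinates.*

It suffices to defeat one order. We use a property that keeps the DS dimension at most two and survives an induction.

**Definition 4.2** (Nested class). Let $V$ have linearly ordered coordinates, with different coordinates using different labels. Suppose the labels that occur in $V$ form a rooted forest, in which the parent of a label belongs to a later coordinate. We call $V$ **nested** if the following holds for all $h\in V$ and all coordinates $s<t$. Either $h(t)$ is an ancestor of $h(s)$, or every vector of $V$ that agrees with $h$ at $s$ and $t$ also agrees with $h$ at all coordinates before $s$.

We follow only those residual slices whose kept labels form a path down the forest.

**Definition 4.3** (Play). Add a root $\top$ above the forest, placed after all coordinates, and put $S_\top=V$. A **play** proceeds downward. For each node $\lambda$ and each coordinate $s$ before that of $\lambda$, it chooses a selector at $s$ for the projection $S_\lambda|_{\le s}$. For each child $y$ of $\lambda$ at coordinate $s$, it lets $S_y$ be the residual slice of $y$.

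The nested class is **$r$-hard** if every leaf is at distance $r$ from $\top$, and in every play some leaf $y$ has $S_y\ne\varnothing$.

**Lemma 4.4.** *An $r$-hard nested class $V$ satisfies $\dim(V)\le2$ and $\mathrm{pd}^<(V)\ge r$.*

**Lemma 4.5.** *For every $r\ge1$, there is an $r$-hard nested class.*

The proofs are in Appendix D. We again use a grid, now with one direction for each leaf of the previous class. Each grid point carries a play of the previous class, so some leaf survives on a dense subset of a line in its own direction. The new coordinates spell out the grid point so that every line has branching positions of its own. One of these forces another kept label.

For the ordered selectors of Remark 2.3, the loss is as large as it could be.

**Proposition 4.6.** *For every $n$, there is a class of DS dimension at most $2$ on $n$ coordinates on which every sweep by ordered selectors, in every order, has depth $n$.*

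The classes in Lemma 4.5 are enormous, and we have not determined the growth rate for general selectors.

**Open Question B.** *How fast can $\min_<\mathrm{pd}^<(V)$ grow with $n$ when $\dim(V)=2$? Is it still unbounded if each residual slice may choose its own order?*

## 5 Partial pivot shifting

A **partial pivot shifting** at $i$ replaces *at most* one label in each edge in direction $i$ by $\star$. Write $m\preceq v$ if $m$ is obtained from $v$ by replacing some entries with $\star$.

**Theorem 5.1.** *Let $\dim(V)=d\ge0$. There is a class $V^*$ with $|V^*|=|V|$ and the following properties.*

1. *Every vector of $V^*$ has at most $d$ entries other than $\star$, and $m\preceq v\in V^*$ implies $m\in V^*$.*
2. *For every $T\subseteq I$, the projection $V^*|_T$ is no larger than $V|_T$.*
3. *One partial pivot shifting at each coordinate carries $V$ onto $V^*$, even if an opponent names the coordinates one at a time.*

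So the class that pivot shifting was designed to reach exists. The losses in Sections 3 and 4 come from having to place the pivot in every edge at every step.

The proof, in Appendix E, uses the spanning lemma of Hanneke et al. [2026]. Items 1 and 2 are an instance of the standard monomial construction, familiar from algebraic shifting [Kalai, 2002] and from binary classes [Anstee et al., 2002]. Together with (3), they give the bound $\mathsf{avgoutdeg}(V)\le d$ of Pabbaraju [2026], by essentially the same argument as in that paper. The new statement is item 3.

## References

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

R. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 2002.

S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 1995.

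N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

S. Hanneke, S. Moran, and Q. Zhang. Improved sample complexity for multiclass PAC learning. *NeurIPS*, 2024.

S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 1995.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

G. Kalai. Algebraic shifting. *Advanced Studies in Pure Mathematics*, 2002.

B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 1973.

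C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

## A Basic facts

Fixing some coordinates of a pseudo-cube to the values of one of its vectors leaves a pseudo-cube on the other coordinates. Hence $\dim(V\times V')\le\dim(V)+\dim(V')$ for nonempty classes on disjoint sets of coordinates. Also, a union of classes of DS dimension at most $2$ with disjoint label sets has DS dimension at most $2$, because neighbors in a three-dimensional pseudo-cube share a label.

*Proof of Lemma 1.3.* On sets that avoid $i$, the classes $V^\gamma$ and $V_{-i}$ have the same projections. If $P\subseteq R_y|_T$ is a pseudo-cube, then so is $P\times\{\star,y\}\subseteq V^\gamma|_{T\cup\{i\}}$. Conversely, a pseudo-cube in $V^\gamma|_{T\cup\{i\}}$ uses some label $y\ne\star$ at $i$. Fixing this label leaves a pseudo-cube in $R_y|_T$. $\square$

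**Lemma A.1.** *The quantities $\mathrm{pd}_p$ and $\mathrm{pd}^<$ do not increase on passing to a subclass. Moreover, $\mathrm{pd}_p$ does not increase under projections, and $\mathrm{pd}^<$ does not increase under projections to initial segments.*

*Proof.* The claims about projections follow from (2). For $F\subseteq V$, restrict a $p$-selector of $V$ to $F$, and select an arbitrary label in each edge where nothing selected remains. The residual slices of $F$ are then contained in those of $V$, and $F_{-i}\subseteq V_{-i}$. Now use induction on $|I|$. $\square$

The next lemma is the standard multilinearity argument, as in Lindström [1973].

**Lemma A.2.** *Let $f_1,\dots,f_m$ be vectors, each written as a nonempty finite sum. If they span the ambient space, then one summand of each can be chosen so that the chosen vectors span it. The same holds for linear independence.*

*Proof.* Replace the vectors one at a time. If $f_j$ lies in the span of the others, which can happen only in the spanning case, choose any summand. Otherwise some summand lies outside that span. Choosing it preserves the rank. $\square$

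## B Proof of Theorem 2.1

*The case $d=1$.* Join each $w\in V_{-n}$ to the labels in $L_w$. We claim that this bipartite graph is a forest. Suppose that $w_1,y_1,w_2,\dots,w_m,y_m$ is a cycle, and choose $j$ with $w_1(j)\ne w_2(j)$. View $V|_{\{j,n\}}$ as a bipartite graph. There, $y_1$ is adjacent to $w_1(j)$ and $w_2(j)$, and the rest of the cycle projects to a walk between these two vertices that avoids $y_1$. So this graph has a cycle. The edges of a cycle form a two-dimensional pseudo-cube, which is a contradiction.

Root every tree at a label, and let $\gamma(w)$ select the parent of $w$. Then $R_y$ contains at most the parent of $y$, so $\dim(R_y)\le0$. A root $a$ is selected whenever it is present, so it can serve as the pivot in the sense of Hanneke et al. [2024].

*The upper bound.* Fix a $d$-set $T\subseteq[n-1]$. Since $V|_{T\cup\{n\}}$ contains no pseudo-cube, its vectors can be listed as $v_1,v_2,\dots$ with directions $j_1,j_2,\dots$ such that $v_s$ has no $j_s$-neighbor later in the list. Call $v_s$ *chosen* if $j_s=n$. A chosen vector is the last of its edge in direction $n$, so each such edge has at most one.

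For each $y$, the unchosen vectors with last label $y$ contain no pseudo-cube on $T$. Indeed, the first vector of such a pseudo-cube would have later neighbors in all directions of $T$, and so would be chosen.

Let $\gamma(w)$ consist of the labels $y\in L_w$ such that $(w|_T,y)$ is chosen for some $T$. If there are none, select any one label. This is a $\binom{n-1}{d}$-selector, and every residual slice has dimension at most $d-1$.

*The lower bound for $d\ge2$.* Put $N=\binom{n-1}{d}$ and $q=dN+1$. Below, $S$ and $T$ range over the $d$-subsets of $[n-1]$. Let $V$ have one vector for each family $w=(w_S)_S$ with $w_S\in[q]^S$ and each *type* $T$, as follows.

- The label at $a<n$ lists $w_S(a)$ for all $S\ni a$, and the whole of $w_S$ for all $S\not\ni a$.
- The label at $n$ is $(T,(w_S)_{S\ne T})$.

The labels on any $d$-set $A\subseteq[n-1]$ determine $w$. They give $w_A$ entry by entry, and every other $S$ misses a coordinate of $A$. In particular, no $d+1$ coordinates of $[n-1]$ carry a pseudo-cube.

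Suppose $P\subseteq V|_{A\cup\{n\}}$ is a pseudo-cube with $|A|=d$. If a vector of $P$ has type $T\ne A$, pick $b\in A\setminus T$. Its labels at $b$ and $n$ determine $w$, so it has no neighbor in any direction of $A\setminus\{b\}$. This set is nonempty because $d\ge2$. Hence every vector of $P$ has type $A$. But then the labels on $A$ determine the last label, and $P$ has no $n$-neighbors. Thus $\dim(V)\le d$.

Every edge in direction $n$ has $N$ vectors, and every last label belongs to exactly $q^d$ vectors. If $p<N$, then a $p$-selector leaves at least a $1/N$ fraction of $V$ unselected. So some label $y$, say of type $T$, has $|R_y|\ge q^d/N>dq^{d-1}$.

Up to renaming labels, $R_y|_T$ is a subset of $[q]^T$ of size $|R_y|$. Repeatedly delete a vector that is alone on some axis-parallel line. Each deletion empties one of the $dq^{d-1}$ lines, so the process stops at a nonempty set, which is a pseudo-cube. Therefore $\dim(R_y)\ge d$, and also $\dim(V)=d$. $\square$

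Corollary 2.2 follows. Its first part holds by induction on the number of coordinates, since the residual slices above have at most one vector. Its second part follows from Lemma 1.3, since $N\ge2$ when $n\ge d+2$.

## C Proofs of the results in Section 3

*Proof of Lemma 3.3.* Fix an optimal marking of $V$. The sets $F_T$ with $i\notin T$ form a marking of $V_{-i}$, which proves the first claim.

Let $V_y=\{w:(w,y)\in V\}$. Fix $T\subseteq I\setminus\{i\}$, and consider the following linear functionals on $E=\bigoplus_yZ_T(V_y)$:
$$z\mapsto z_y(u)\quad\text{for }(u,y)\in F_{T\cup\{i\}},\qquad\qquad z\mapsto\sum_{y:\,u\in V_y|_T}z_y(u)\quad\text{for }u\in F_T.$$
Suppose that they all vanish at $z$. The function $\sum_yz_y$ belongs to $Z_T(V)$ and vanishes on $F_T$, so it is zero. Therefore $(u,y)\mapsto z_y(u)$ sums to zero along lines in direction $i$, as well as along lines in the directions of $T$. It thus belongs to $Z_{T\cup\{i\}}(V)$. It vanishes on $F_{T\cup\{i\}}$, so $z=0$.

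Hence the functionals span the dual of $E$. By Lemma A.2, they still span after the sum for each $u\in F_T$ is replaced by a single term $z_{o_T(u)}(u)$. Each functional now involves only one summand of $E$. It follows that the sets
$$F^y_T=\{u:(u,y)\in F_{T\cup\{i\}}\}\cup\{u\in F_T:o_T(u)=y\}$$
form a marking of $V_y$.

Write the old load of $(w,y)$ as $A(w,y)+B(w)$, where $A$ counts the sets that contain $i$ and $B$ counts the others. Let $B_y(w)$ be the part of $B(w)$ that comes from sets $T$ with $o_T(w|_T)=y$. Then $\sum_yB_y(w)\le B(w)$, and the new load of $w$ in $V_y$ is at most
$$\frac{A(w,y)}{p+1}+B_y(w).$$

Select the $p$ labels of $L_w$ with the largest values of $B_y(w)$, or all of $L_w$ if it has fewer. Every unselected label has $B_y(w)\le B(w)/(p+1)$. So each $w\in R_y$ has new load at most $\Lambda(V)/(p+1)$. Finally, $Z_T(R_y)\subseteq Z_T(V_y)$, so the sets $F^y_T\cap R_y|_T$ form a marking of $R_y$. $\square$

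*Proof of Theorem 3.1.* Every marking has $F_\varnothing\ne\varnothing$, so $\Lambda\ge1$. Induction on $|I|$, using (2) and Lemma 3.3, gives $\mathrm{pd}_p(V)\le\log_{p+1}\Lambda(V)$ for nonempty $V$.

The support of a nonzero member of $Z_T(V)$ is a pseudo-cube. Hence $Z_T(V)=0$ for $|T|>d$. We may therefore take $F_T=V|_T$ for $|T|\le d$ and $F_T=\varnothing$ otherwise. This gives
$$\Lambda(V)\le(p+1)^d\sum_{j\le d}\binom nj\le(p+1)^d(en/d)^d.\qquad\square$$

*Proof of Lemma 3.6.* We use induction on $r$, the case $r=0$ being trivial. Say that a label at $(j,a)$ has *block* $j$, and that the label $(c,u_{-c})$ at $t$ has block $c$. A label of block $j$ reveals $u_{-j}$. So two labels of different blocks reveal $u$, and hence every label outside $t$.

Suppose $P$ is a pseudo-cube on three coordinates. If the three labels of some vector of $P$ do not all have the same block, then at least two of the three pairs have different blocks. For one of these pairs, the remaining coordinate is not $t$. The vector has no neighbor in that direction, which is impossible. So in each vector of $P$, all three labels have the same block $j$.

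If $t$ is one of the coordinates, its label is $(j,u_{-j})$. This is determined by the other labels, so $P$ has no $t$-neighbors. Otherwise all three coordinates lie in $\{j\}\times I_{r-1}$. Neighbors then share $u_{-j}$, so the vectors of $P$ with one value of $u_{-j}$ give a three-dimensional pseudo-cube in a projection of $U_{r-1}$. Both cases are contradictions. $\square$

*Proof of Lemma 3.7.* We use induction on $\rho=r_1+\dots+r_m$. If $\rho=0$, then $\alpha=1$ and both sides are zero. Otherwise assume $r_1\ge1$. Let $U=U_{r_1-1}$, let $Q$ be the product of the other factors, and let $t$ be the distinguished coordinate of $U_{r_1}$. Identify $F_{-t}$ with a subset of $U^M\times Q$, and let $\beta$ be its density there.

A *line* in direction $c$ is a subset of $U^M\times Q$ obtained by fixing $u_{-c}$. Projection to the coordinates of block $c$ and of $Q$ maps it bijectively onto a copy of $U\times Q$ with renamed labels. By induction and Lemma A.1, any class that contains a fraction $\theta>0$ of a line has
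$$\mathrm{pd}_p\ge\tfrac12(\rho-1+\log_2\theta).\tag{4}$$

Suppose $\beta\ge2\alpha$. The lines in direction $1$ partition $U^M\times Q$, so $F_{-t}$ contains at least a fraction $2\alpha$ of one of them. Then (4) gives $\mathrm{pd}_p(F)\ge\mathrm{pd}_p(F_{-t})\ge\frac12(\rho+\log_2\alpha)$.

Suppose $\beta<2\alpha$. Any $p$-selector at $t$ selects at most
$$p|F_{-t}|<2p\alpha|U|^M|Q|=|F|/2$$
vectors, because $M=4p$. The labels at $t$ correspond to the lines, and they divide $U_{r_1}\times Q$ into equal parts. So some residual slice contains at least a fraction $\alpha/2$ of its line. By (2) and (4),
$$\mathrm{pd}_p(F)\ge1+\tfrac12(\rho-2+\log_2\alpha)=\tfrac12(\rho+\log_2\alpha).\qquad\square$$

*Proof of Theorem 3.4.* Put $m=\lfloor d/2\rfloor$ and $r=1+\lfloor\log_M(n/d)\rfloor$. We have $|I_r|=(M^r-1)/(M-1)\le2M^{r-1}\le2n/d$. So the product of $m$ copies of $U_r$ has at most $n$ coordinates. Its DS dimension is at most $2m\le d$ by Lemma 3.6, and it has $\mathrm{pd}_p\ge mr/2$ by Lemma 3.7. Add constant coordinates to reach $n$. $\square$

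## D Proofs of the results in Section 4

*Proof of Lemma 4.4.* Suppose there is a pseudo-cube on coordinates $s_0<s<t$. Each of its vectors has an $s_0$-neighbor, so its label at $t$ is an ancestor of its label at $s$. A label has at most one ancestor at coordinate $t$. Hence there are no $t$-neighbors, which is a contradiction.

Now consider the play in which every selector attains the minimum in the definition of $\mathrm{pd}^<$. If $y$ is a child of $\lambda$ at coordinate $s$ and $S_y\ne\varnothing$, then
$$\mathrm{pd}^<(S_\lambda)\ge\mathrm{pd}^<(S_\lambda|_{\le s})\ge1+\mathrm{pd}^<(S_y).$$
Apply this along the path to a leaf with a nonempty slice. $\square$

*Proof of Lemma 4.5.* For $r=1$, take one coordinate with two labels. Now let $\Sigma$ be an $r$-hard nested class with leaves $\omega_1,\dots,\omega_m$, and put $q=m+1$.

**The class.** For $j=m,m-1,\dots,1$, define
$$C_j=X_{j+1}\times\dots\times X_m,\qquad X_j=[q]^{C_j},$$
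where $C_m$ has one element. Fix a linear order on each $C_j$. The *new coordinates* are the pairs $(j,c)$ with $c\in C_j$. We order them lexicographically and place them before the old coordinates of $\Sigma$. An element $x$ of $X=X_1\times\dots\times X_m$ is then a string over $[q]$ indexed by the new coordinates.

For a label $y$ of $\Sigma$, let $D(y)$ be the set of $j$ such that $\omega_j$ is $y$ or a descendant of $y$. Put $x^y=(x_j)_{j\notin D(y)}$. The class $V$ has one vector $h_{x,\sigma}$ for each $x\in X$ and $\sigma\in\Sigma$, as follows.

- At a new coordinate $e$, its label is the prefix of $x$ that ends at $e$.
- At an old coordinate $s$, its label is $(\sigma(s),x^{\sigma(s)})$.

**The forest.** If $y$ is a root, then $(y,x^y)$ is a root. If $y$ has parent $y'$, then the parent of $(y,x^y)$ is $(y',x^{y'})$. This is well defined because $D(y)\subseteq D(y')$. The parent of a prefix that ends at $(j,c)$ is
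$$\big(\omega_j,\ (x_1,\dots,x_{j-1},c)\big).$$
Here $x_1,\dots,x_{j-1}$ are read from the prefix, and the position $c$ supplies the components after $j$. Every label at an old coordinate has a child. So the leaves are exactly the prefixes, and they are at distance $r+1$ from $\top$.

**The class is nested.** Let $h=h_{x,\sigma}$ and $s<t$. If $s$ is new, then $h(s)$ alone determines all earlier labels. Suppose $s$ is old. If $\sigma(t)$ is an ancestor of $\sigma(s)$, then $h(t)$ is an ancestor of $h(s)$. Otherwise $\sigma(s)$ and $\sigma(t)$ are incomparable in the forest, so $D(\sigma(s))\cap D(\sigma(t))=\varnothing$. Then $h(s)$ and $h(t)$ determine $x$. They also determine $\sigma$ before $s$, because $\Sigma$ is nested. So they determine $h$ before $s$.

**The class is hard.** Fix a play on $V$. The last new coordinate reveals $x$, so each edge in an old direction involves a single $x$. For fixed $x$, the map $\sigma\mapsto h_{x,\sigma}$ merely renames the old labels, and it respects parents. Hence the selectors of the play, restricted to the vectors with a given $x$, form a play on $\Sigma$. Since $\Sigma$ is $r$-hard, there is an index $j(x)$ such that, for $j=j(x)$, the slice of the label $(\omega_j,x^{\omega_j})$ contains a vector whose new coordinates spell $x$.

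Some $j$ equals $j(x)$ for at least a $1/m$ fraction of $X$. By averaging, there are $a\in X_1\times\dots\times X_{j-1}$ and $c\in C_j$ such that
$$G=\{g\in X_j: j(a,g,c)=j\}$$
has density at least $1/m>1/q$ in $[q]^{C_j}$. Put $\lambda=(\omega_j,(a,c))$ and $e=(j,c)$. For every $g\in G$, the slice $S_\lambda$ contains a vector that spells $(a,g,c)$.

The projection of $G$ to the positions up to and including $c$ also has density greater than $1/q$. So two members of $G$ agree before position $c$ and differ at $c$. Thus $S_\lambda|_{\le e}$ has an edge in direction $e$ with at least two labels. These labels are prefixes that begin with $a$ and end at $(j,c)$, so they are children of $\lambda$. One of them is unselected, and it is a leaf with a nonempty slice. $\square$

*Proof of Theorem 4.1.* Take an $r$-hard nested class. For each permutation of its coordinates, take a permuted copy with labels of its own, and let $V$ be the union of these copies. Then $\dim(V)\le2$ by Appendix A. For every order $<$, one copy has $\mathrm{pd}^<\ge r$, and Lemma A.1 applies. $\square$

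*Proof of Proposition 4.6.* Let $O_1=\{0,1\}$. Given $O_{n-1}$ of size $N$, take copies $W_0,\dots,W_N$ with disjoint label sets, and bijections $f_y:W_y\to\{0,\dots,N\}\setminus\{y\}$. Let $O_n$ consist of the vectors $(u,y)$ and $(u,f_y(u))$, for all $y$ and all $u\in W_y$.

We check by induction that $\dim(O_n)\le2$. Neighbors in a three-dimensional pseudo-cube share a label outside coordinate $n$, so we may assume that the pseudo-cube comes from a single $W_y$. By induction it uses coordinate $n$. A last label $f_y(u)$ determines $u$, so it cannot occur. Then all last labels equal $y$, which is also impossible.

Now shift the coordinates $n,n-1,\dots,1$ by ordered selectors. If $y$ is the largest of $0,\dots,N$ in the first label order, then $W_y\subseteq R_y$. This remains true in any class that contains $O_n$, because adding vectors to an edge cannot make a label the least one. By induction, every such sweep of a class containing $O_n$ has depth $n$. Finally, take the union of permuted copies as in the previous proof. $\square$

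## E Proof of Theorem 5.1

We use the following spanning lemma. It is proved within Theorem 2.1 of Hanneke et al. [2026] and stated separately by Pabbaraju [2026]. *If $\dim(V)\le d$, then every real function on $V$ is a sum of functions that each depend on at most $d$ coordinates.*

Introduce a variable $\xi_{i,y}$ for each label $y$ used at coordinate $i$, and evaluate it at $h\in V$ as $\mathbb 1_{h(i)=y}$. Order the monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $V$, it is not a linear combination of smaller monomials.

The standard monomials form a basis of $\mathbb R^V$, and by the spanning lemma they have degree at most $d$. Every divisor of a standard monomial is standard, since a relation for the divisor could be multiplied by the quotient. On $V$ we have $\xi_{i,y}^2=\xi_{i,y}$, and $\xi_{i,y}\xi_{i,y'}=0$ for $y\ne y'$. So each standard monomial is the function $h\mapsto\mathbb 1_{m\preceq h}$ for some $m\in(\mathcal Y\cup\{\star\})^I$. Let $V^*$ be the set of these $m$. Then $|V^*|=|V|$, and item 1 holds.

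By item 1, $V^*|_T$ is in bijection with the members of $V^*$ that equal $\star$ outside $T$. Their monomials are linearly independent functions of $h|_T$. This proves item 2.

For item 3, suppose that the coordinates in $J$ have been shifted. For a vector $v$ of the current class, let $\phi_J(v)\in\mathbb R^{V^*}$ be the indicator of
$$\{m\in V^*: m\preceq v\ \text{ and }\ m|_J=v|_J\}.$$
We keep the vectors $\phi_J(v)$ linearly independent. This holds for $J=\varnothing$, because the standard monomials form a basis.

Suppose the opponent names $i\notin J$. Let $v'$ be $v$ with its $i$th entry replaced by $\star$. Then
$$\phi_J(v)=\phi_{J\cup\{i\}}(v)+\phi_{J\cup\{i\}}(v').$$
By Lemma A.2, we can choose $v$ or $v'$ for every $v$ so that independence is preserved. The chosen vectors are in particular distinct, so at most one label in each edge becomes $\star$. This step is therefore a partial pivot shifting.

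When $J=I$, we have $\phi_I(v)\ne0$ only if $v\in V^*$. So the final class is contained in $V^*$. It has $|V|=|V^*|$ vectors, and hence equals $V^*$. $\square$
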